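\documentclass[12pt]{article}

\usepackage{amsfonts, amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\usepackage{booktabs}
\usepackage{tikz}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\alg}{\textsf{block\_uniform}}

\begin{document}

\title{Optimal rolling of fair dice in constant expected working memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knuth and Yao determined how few flips of a fair coin suffice to roll a fair \( n \)-sided die. The implementations of Lumbroso and of Huber and Vargas attain this optimum with about \( 2\log_2 n \) bits of working memory. We attain the same optimum with \( O(1) \) bits of working memory on average, uniformly in \( n \), on a Turing machine with read-only input and write-only output. The expected running time is \( O(\log n) \), and no run uses more than \( \log_2 n + O(\log\log n) \) bits. When \( n \) is a power of three, every optimal machine has runs that use \( \log_2 n - O(\log\log n) \) bits. The method extends to repeated rolls of a fixed loaded die with rational probabilities: for every \( M \), the first \( M \) rolls use the optimal number of flips and \( O(\log M) \) bits of working memory on average.
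\end{abstract}

\section{Introduction}

The machines in this paper are Turing machines that can request independent flips of a fair coin. As is standard in the study of small space, the input is on a two-way read-only tape and the output goes to a one-way write-only tape. There is also a fixed number of work tapes, each holding a binary string that can grow and shrink. The \emph{working memory} \( W \) of a run is the largest total length that these strings reach. Let \( N \) be the number of flips used and \( Y \) the output. Logarithms are to base 2.

Given \( n \) in binary, the task is to roll a fair \( n \)-sided die, that is, to write in binary an integer that is exactly uniform over \( \{0, \ldots, n-1\} \). Let \( k \) be the number of binary digits of \( n \). How much working memory does this take if no flips are to be wasted?

Knuth and Yao~\cite{ky} showed that every discrete distribution has an \emph{optimal} sampler, one that minimizes \( \prob(N > j) \) for all \( j \) at once. For the fair die, Lumbroso~\cite{lumbroso} implemented such a sampler with two integer registers. Huber and Vargas~\cite{hv} derived a version of it as a randomness recycler and bounded its memory by \( 3\lceil \log n \rceil + 3 \) bits. Of these, \( 2\lceil \log n \rceil + 3 \) are working memory, and every run uses order \( k \) of them. Optimal samplers that use linear space are also known for general distributions~\cite{roy, saadlee, recycling}; see~\cite{aldr} for a comparison. The closest to ours is that of Saad and Lee~\cite{saadlee}. It produces the output one bit at a time, but keeps the bits already produced and computes with the probabilities of these prefixes.

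Our main result, Theorem~\ref{thm:memory}, is a single machine that is optimal for every \( n \), runs in expected time \( O(k) \), and has
\[
\mean[W] = O(1), \qquad W \leq k + O(\log k) \text{ on every run.}
\]
So the expected working memory falls from order \( k \) to a constant, and the worst case falls from about \( 2k \) to about \( k \). The second bound cannot be improved beyond its logarithmic term: for every \( k \) there is a \( k \)-digit \( n \) on which any optimal machine sometimes uses \( k - O(\log k) \) bits (Theorem~\ref{thm:lower}). The position of the input head is not counted in \( W \). Counting it would add \( O(\log k) \) bits, which still leaves an exponential saving on average.

The algorithm starts from the familiar division of a range into dyadic blocks. Write \( n = (b_1 b_2 \cdots b_k)_2 \) with \( b_1 = 1 \). A \( k \)-bit string represents a number below \( n \) exactly when it has a 0 at the first place where it differs from \( n \). So for each \( i \) with \( b_i = 1 \), let \emph{block \( i \)} be the set of \( 2^{k-i} \) strings that begin with \( b_1 \cdots b_{i-1} 0 \). The blocks partition the faces of the die. Once a block is chosen, a uniform face in it can be written by copying \( i - 1 \) digits from the input, writing a 0, and sending \( k - i \) flips straight to the output.

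It remains to choose the block. Suppose that \( n \) is not a power of two, and expand
\[
2^k / n = (d_0 . d_1 d_2 d_3 \cdots)_2, \qquad d_0 = 1.
\]
Set \( d_\ell = 0 \) for \( \ell < 0 \). Multiplying \( n / 2^k \) by its reciprocal gives
\[
1 = \sum_{i=1}^{k} \sum_{\ell \geq 0} b_i d_\ell \, 2^{-(i + \ell)}.
\]
The algorithm picks a nonzero term of this sum, spending \( i + \ell \) flips on the term \( (i, \ell) \), and then uses block \( i \). The total number of flips is \( (i + \ell) + (k - i) = k + \ell \), whatever the block. This is the reason that nothing is wasted. Memory is saved because the choice takes at most four flips on average, so usually only a few of the digits \( d_\ell \) are ever computed.

For example, \( n = 5 = (101)_2 \) has block 1 equal to \( \{000, 001, 010, 011\} \) and block 3 equal to \( \{100\} \). The digits of \( 8/5 \) repeat the pattern \( 1, 1, 0, 0 \). The nonzero terms with \( i + \ell = 1, 2, 3, 4 \) are \( (1,0) \), \( (1,1) \), \( (3,0) \), \( (3,1) \), and then the pattern of blocks repeats. Figure~\ref{fig:five} shows the result. Block 3 has probability \( (1/8 + 1/16)/(1 - 1/16) = 1/5 \), as it should.

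\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=2.7]
  \foreach \t in {1,2,3,4} \node[draw, circle] (r\t) at (\t, 0) {\t};
  \node (o1) at (1, -1.7) {\( 0{*}{*} \)};
  \node (o2) at (2, -1.7) {\( 0{*}{*} \)};
  \node (o3) at (3, -1.7) {\( 100 \)};
  \node (o4) at (4, -1.7) {\( 100 \)};
  \foreach \t in {1,2,3,4} \draw[->] (r\t) -- node[right] {\small 0} (o\t);
  \draw[->] (r1) -- node[above] {\small 1} (r2);
  \draw[->] (r2) -- node[above] {\small 1} (r3);
  \draw[->] (r3) -- node[above] {\small 1} (r4);
  \draw[->] (r4) -- (4, 1.1) -- node[above] {\small 1} (1, 1.1) -- (r1);
\end{tikzpicture}
\caption{Rolling a five-sided die. Start at circle 1 and follow the edge named by each flip. Each \( * \) is a further flip that is copied to the output.}
\label{fig:five}
\end{figure}

Here is the pseudocode for general \( n \). One pass through lines 4--7 is called a \emph{round}.

\begin{center}
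\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \( \alg(n) \)} \\
\midrule
1) & if \( n \) is a power of two, write 0 and then \( k - 1 \) flips, and stop \\
2) & \( X \leftarrow 0 \) \\
3) & for \( t = 1, 2, 3, \ldots \) \\
4) & \hspace*{1em} flip a coin \( B \in \{0, 1\} \) and set \( X \leftarrow 2X + B \) \\
5) & \hspace*{1em} for each \( i = 1, \ldots, \min(t, k) \) with \( b_i = d_{t-i} = 1 \) \\
6) & \hspace*{2em} if \( X = 0 \), write \( b_1 \cdots b_{i-1} 0 \) and then \( k - i \) flips, and stop \\
7) & \hspace*{2em} \( X \leftarrow X - 1 \) \\
\bottomrule
\end{tabular}
\end{center}

The update of \( X \) is the usual column scan of a Knuth--Yao tree~\cite{roy}, applied to blocks instead of faces. The idea of refining an optimal tree for a coarse partition into one for a finer partition is due to Knuth and Yao~\cite{ky} and is developed in~\cite{saadlee}. What is added here is that for these blocks the refinement is plain copying, and that the required digits can be found in very little space.

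Section~\ref{sec:correct} proves that the output is uniform, and Section~\ref{sec:ddg} that the number of flips is optimal. Section~\ref{sec:upper} bounds the memory from above and Section~\ref{sec:lower} from below. These two sections also treat the tail of \( W \) and samplers that are only nearly optimal. Section~\ref{sec:loaded} handles loaded dice and repeated rolls.

\section{Proof of correctness}
\label{sec:correct}

\begin{theorem}
\label{thm:correct}
For every \( n \geq 1 \), \( \alg(n) \) stops with probability 1 and writes each element of \( \{0, \ldots, n-1\} \) with probability \( 1/n \).
\end{theorem}

For a power of two, line 1 is clearly correct and optimal, and it needs no working memory. So from here through Section~\ref{sec:lower} the proofs assume that \( n \) is not a power of two. Thus \( 2^{k-1} < n < 2^k \).

Write \( \{x\} \) for the fractional part of \( x \), and let
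\[
\delta_j(x) = \lfloor 2^j x \rfloor - 2 \lfloor 2^{j-1} x \rfloor
\]
be the binary digit of \( x \) with weight \( 2^{-j} \). In this notation \( d_\ell = \delta_{k+\ell}(1/n) \). Let \( T \) be the round in which a block is chosen. Since \( \sum_i b_i 2^{k-i} = n \), the two expressions
\begin{equation}
\label{eq:m}
m_t = 2^t - \sum_{i=1}^k b_i \left\lfloor \frac{2^{k+t-i}}{n} \right\rfloor
    = \sum_{i=1}^k b_i \left\{ \frac{2^{k+t-i}}{n} \right\}
\end{equation}
agree. For \( t \geq 0 \) they define a nonnegative integer, which turns out to count the states of the algorithm.

\begin{lemma}
\label{lem:count}
\begin{enumerate}
\item[(a)] Exactly \( m_t \) strings of \( t \) flips give \( T > t \). After round \( t \) they give \( X \) each of the values \( 0, \ldots, m_t - 1 \) once.
\item[(b)] For \( t \geq 1 \), exactly \( b_i d_{t-i} \) strings of \( t \) flips choose block \( i \) in round \( t \).
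\item[(c)] \( m_t \leq \min(t + 1, k) \). Hence \( \prob(T > t) \leq (t+1)2^{-t} \) and \( \mean[T] \leq 4 \).
\end{enumerate}
\end{lemma}

\begin{proof}
For \( t = 0 \) every floor in~\eqref{eq:m} vanishes, so \( m_0 = 1 \) and (a) holds. For \( t \geq 1 \) put \( c_t = \sum_i b_i d_{t-i} \). The first expression in~\eqref{eq:m} gives \( m_t = 2m_{t-1} - c_t \), and in particular \( c_t \leq 2m_{t-1} \).

Suppose (a) holds for \( t - 1 \). After line 4 of round \( t \), each of the values \( 0, \ldots, 2m_{t-1} - 1 \) of \( X \) comes from exactly one string. The first \( c_t \) values choose the \( c_t \) blocks listed in line 5, one each. The others are reduced by \( c_t \) and become \( 0, \ldots, m_t - 1 \). This proves (a) and (b) by induction.

For (c) use the second expression in~\eqref{eq:m}. Each of its \( k \) terms is less than 1. The terms with \( i > t \) add up to less than \( 2^k / n < 2 \). So \( m_t < k \) and \( m_t < t + 2 \). Finally \( \sum_{t \geq 0} (t+1)2^{-t} = 4 \).
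\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Let the face \( y \) lie in block \( i \). To write \( y \) using \( j \) flips, the algorithm must choose block \( i \) in round \( t = j - (k - i) \), and the remaining \( k - i \) flips must spell the end of \( y \). By Lemma~\ref{lem:count}(b), the number of strings that do so is \( d_{t-i} = d_{j-k} = \delta_j(1/n) \). (If \( t \leq 0 \) there are no such strings and the digit is 0.) Therefore
\begin{equation}
\label{eq:joint}
\prob(Y = y, N = j) = \delta_j(1/n) \, 2^{-j}.
\end{equation}
The sum over \( j \) is \( 1/n \), and the sum over both \( j \) and \( y \) is 1.
\end{proof}

\section{The optimal DDG}
\label{sec:ddg}

The strings of flips on which a sampler stops are the leaves of a binary tree. With each leaf labeled by its output, this is the sampler's \emph{discrete distribution generating} tree, or DDG. A leaf reached by \( j \) flips is on level \( j \).

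If outcome \( y \) has probability \( p_y \), then \( \prob(Y = y, N \leq j) \) is a multiple of \( 2^{-j} \) that does not exceed \( p_y \). So every sampler satisfies
\begin{equation}
\label{eq:ky}
\prob(Y = y, N \leq j) \leq 2^{-j} \lfloor 2^j p_y \rfloor.
\end{equation}
Knuth and Yao showed that equality can hold for all \( y \) and \( j \) at once, which gives their characterization.

\begin{fact}[\cite{ky}]
\label{fact:ky}
A sampler for a finite distribution \( p \) is optimal if and only if, for all \( y \) and \( j \), its DDG has exactly \( \delta_j(p_y) \) leaves labeled \( y \) on level \( j \). For an optimal sampler, \( \mean[N] \) is less than the entropy of \( p \) plus 2.
\end{fact}

\begin{theorem}
\label{thm:optimal}
For every \( n \geq 1 \), the DDG of \( \alg(n) \) is optimal.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:joint} is the condition in Fact~\ref{fact:ky}.
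\end{proof}

In particular \( N \) has the same distribution as in~\cite{lumbroso, hv}. The bound \( \mean[N] \leq k + 1 \) of Huber and Vargas, which is used below, can be read from~\eqref{eq:joint} and \( d_0 = 1 \):
\[
\mean[N] - (k + 1) = \frac{n}{2^k} \sum_{\ell \geq 0} (\ell - 1) d_\ell 2^{-\ell}
\leq \frac{n}{2^k} \Bigl( -1 + \sum_{\ell \geq 2} (\ell - 1) 2^{-\ell} \Bigr) = 0.
\]

\section{Upper bounding the memory}
\label{sec:upper}

\begin{theorem}
\label{thm:memory}
There are a machine and a constant \( C \) such that, for every \( n \geq 1 \), the machine is an optimal sampler for the fair \( n \)-sided die and
\begin{enumerate}
\item[(a)] \( \mean[W] \leq C \), and \( \prob(W > s) \leq C \, 2^{-s/3} \) for all \( s \geq 0 \);
\item[(b)] \( W \leq k + C \log(k + 1) \) on every run;
\item[(c)] the expected number of steps is at most \( Ck \).
\end{enumerate}
\end{theorem}

The machine runs \( \alg \), using one method to find the digits \( d_\ell \) in early rounds and another in late rounds. In either case \( X < 2\min(t, k) \) during round \( t \), by Lemma~\ref{lem:count}, and \( i \leq \min(t, k) \). Line 6 needs only a counter up to \( i \), because the last \( k - i \) flips are counted off by moving the input head to the end of the input.

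Let \( q_\ell = \lfloor 2^{k+\ell} / n \rfloor \), so that \( q_\ell = (d_0 d_1 \cdots d_\ell)_2 \).

\begin{lemma}
\label{lem:early}
The first \( t \) rounds can be carried out with \( 2t + O(\log(t+1)) \) bits of working memory in \( k (t+1)^{O(1)} \) steps, uniformly in \( n \).
\end{lemma}

\begin{proof}
Round \( t \) needs only the digits of \( q_{t-1} \), and \( q_0 = 1 \). To pass from \( q_{\ell-1} \) to \( q_\ell \), append a 1 to get \( z = 2q_{\ell-1} + 1 \). The new digit is correct if and only if \( zn \leq 2^{k+\ell} \). Equality is impossible because \( n \) is not a power of two, so
\[
d_\ell = 1 \iff \lfloor zn / 2^k \rfloor < 2^\ell.
\]
This floor is the final carry in a long multiplication whose low digits are discarded. Start with \( c = 0 \), and for \( i = k, k-1, \ldots, 1 \) set
\[
c \leftarrow \lfloor (c + b_i z)/2 \rfloor.
\]
By induction, after step \( i \) the carry is \( \lfloor z \cdot (b_i \cdots b_k)_2 / 2^{k-i+1} \rfloor \), which is less than \( z \). At the end it is \( \lfloor zn/2^k \rfloor \). If this is at least \( 2^\ell \), change the appended digit to 0.

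The loop is one sweep of the input head, so its index is not stored. The registers for \( z \) and \( c \) take at most \( \ell + 1 \) and \( \ell + 2 \) bits, and the sweep takes \( O(k\ell) \) steps. Everything else in a round uses counters of size \( O(t) \).
\end{proof}

\begin{lemma}
\label{lem:late}
Starting from any round \( t_0 \leq k \), and given only \( t_0 \) and \( X \), all remaining rounds can be carried out with \( k + O(\log k) \) bits of working memory and \( k^{O(1)} \) steps per round.
\end{lemma}

\begin{proof}
Write \( n = 2^e n' \) with \( n' \geq 3 \) odd, and let \( R_\ell = 2^{k-e+\ell} \bmod n' \) for \( \ell \geq 0 \). Then \( 2^{k-e+\ell} = q_\ell n' + R_\ell \). The left side is even and \( n' \) is odd, so
\begin{equation}
\label{eq:parity}
d_\ell = R_\ell \bmod 2.
\end{equation}
The sequence \( R_\ell \) can be traversed in both directions in one register of \( k + 1 \) bits. To go forward, double, and subtract \( n' \) if the result is at least \( n' \). To go backward, add \( n' \) if the register is odd, and halve. These operations are done in place, reading \( n' \) from the input.

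Start with 1 in the register and go forward \( k - e + t_0 - 1 \) times to get \( R_{t_0 - 1} \). Round \( t \) begins with \( R_{t-1} \). Going backward and using~\eqref{eq:parity} supplies \( d_{t-i} \) for \( i = 1, \ldots, \min(t, k) \), in the order that line 5 asks for them. Going forward \( \min(t, k) \) times then leaves \( R_t \) for the next round. Only \( \min(t, k) \) is needed, not \( t \) itself, so all counters have \( O(\log k) \) bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Use Lemma~\ref{lem:early} while \( t \leq k/2 \). This condition is tested by counting off \( 2t \) input cells. When it first fails, erase the two long registers and switch to Lemma~\ref{lem:late}. The machine is an optimal sampler by Theorems~\ref{thm:correct} and~\ref{thm:optimal}.

Both phases use at most \( k + O(\log k) \) bits, which is (b). The second phase occurs only if \( k < 2T \). So on every run
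\[
W \leq 2T + O(\log(T + 1)) \leq \tfrac{5}{2} T + O(1),
\]
and the number of steps is at most \( k (T+1)^{O(1)} \). Now (a) and (c) follow from \( \prob(T > t) \leq (t+1)2^{-t} \).
\end{proof}

The late rounds can be made to use less memory with the following theorem of Chiu, Davida and Litow.

\begin{fact}[\cite{cdl}; see also \cite{hab}]
\label{fact:division}
Given a list of binary integers of total length \( L \), any specified bit of their sum, of their product, or of the quotient or remainder of one by another can be computed deterministically with \( O(\log L) \) bits of working memory.
\end{fact}

As usual, the list need not be stored. It is enough that its bits can be recomputed on demand in \( O(\log L) \) space. Let \( \tau(n) \) denote the multiplicative order of 2 modulo the odd part of \( n \). The \emph{excess} of a sampler is the amount by which its \( \mean[N] \) exceeds that of an optimal sampler.

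\begin{theorem}
\label{thm:division}
There are constants \( C, c > 0 \) and two machines with the following properties for every \( n \) that is not a power of two.
\begin{enumerate}
\item[(a)] The first runs \( \alg(n) \), and so is optimal, with
\[
W \leq C \min\{ T, \ \log(k + T), \ \log(k + \tau(n)) \}.
\]
It has \( \mean[W] \leq 4C \), and \( \prob(W > s) \leq 2^{-2^{cs}} \) for \( s \geq C \log k \).
\item[(b)] The second takes as input \( n \) and an integer \( r \geq 1 \) in binary. Its output is exactly uniform, its excess is at most \( 2^{-r} \), and \( W \leq C \log(k + r) \) on every run.
\end{enumerate}
\end{theorem}

\begin{proof}
The digit \( d_\ell \) is the last bit of \( \lfloor 2^{k+\ell}/n \rfloor \). By Fact~\ref{fact:division}, round \( t \) can be run from \( t \) and \( X \) with \( O(\log(k + t)) \) bits.

For (a), use Lemma~\ref{lem:early} while \( 2^t \leq k \), which can be tested with \( O(t) \) bits, and use division afterwards. In the first phase \( t \leq \log k \), and in the second \( \log(k + t) \leq t + 1 \). This gives the first two bounds. By~\eqref{eq:parity} the digits \( d_\ell \), \( \ell \geq 0 \), have period \( \tau(n) \), so the rounds from \( k \) on repeat with this period. At the start of each round with \( t > k \), test by Fact~\ref{fact:division} whether \( n' \) divides \( 2^{t-k} - 1 \), and if so reset the stored value of \( t \) to \( k \). The stored value never exceeds \( k + \tau(n) \), which gives the third bound.

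Let \( C_0 \) be the constant obtained so far. If \( s \geq 2C_0 \log k \), then \( W > s \) implies \( T > 2^{s/C_0} - k \geq 2^{s/C_0 - 1} \). The tail bound follows from Lemma~\ref{lem:count}(c) on taking \( C \) large and \( c \) small.

For (b), let \( \lambda = r + 1 + \lceil \log(k + 1) \rceil \). Run the rounds using division, but start over if block \( i \) is chosen in a round \( t > i + \lambda \), or if round \( k + \lambda \) ends with no block chosen. Nothing has been written at that point. An attempt succeeds exactly when the unmodified algorithm would have \( N \leq k + \lambda \). By~\eqref{eq:joint}, it yields each face with the same probability \( 2^{-k-\lambda} \lfloor 2^{k+\lambda}/n \rfloor \), and it fails with probability \( \rho < 2^{-\lambda} \). So the output is uniform. An attempt uses no more flips than the unmodified algorithm, so the excess is at most
\[
(k + 1) \frac{\rho}{1 - \rho} \leq 2(k+1) 2^{-\lambda} \leq 2^{-r}.
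\]
Since \( t \leq k + \lambda \) throughout, the memory is \( O(\log(k + r)) \).
\end{proof}

\section{Lower bounding the memory}
\label{sec:lower}

Saad, Freer, Rinard and Mansinghka~\cite{approx} used the order of 2 modulo the denominator to show that an explicitly stored optimal DDG can be very deep. The same order also limits machines, which are free to reuse a state in many parts of the tree.

For \( k \geq 2 \), let \( 3^a \) be the largest power of three below \( 2^k \). One of \( 3^a \) and \( 2 \cdot 3^a \) has \( k \) binary digits; call it \( n_k \). Every power of three greater than 1 occurs as some \( n_k \). Since 2 is a primitive root modulo powers of three,
\begin{equation}
\label{eq:order}
\tau(3^a) = 2 \cdot 3^{a-1} > 2^{k-3}.
\end{equation}
Write \( W^* \) for the supremum of \( W \) over all runs on a given input. Constants in this section may depend on the machine.

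\begin{theorem}
\label{thm:lower}
\begin{enumerate}
\item[(a)] A machine that rolls fair dice optimally has \( W^* \geq k - C \log k \) on input \( n_k \).
\item[(b)] On the same input it has \( \prob(W > s) \geq 2^{-2^{Cs}} \) whenever \( \log k \leq s < k - C \log k \).
\item[(c)] A machine that on input \( (n, r) \) rolls an exactly fair \( n \)-sided die with excess at most \( 2^{-r} \) has \( W^* \geq \frac{1}{7} \log r - C \) on input \( (n_k, r) \) whenever \( k^3 \leq r \leq 2^k \).
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:memory}(b). In their stated ranges, parts (b) and (c) match the two parts of Theorem~\ref{thm:division} up to the constants. In particular, for these dice and this range of \( \varepsilon = 2^{-r} \), the worst-case memory needed for excess \( \varepsilon \) is \( \Theta(\log\log(1/\varepsilon)) \).

A \emph{configuration} consists of the control state, the contents of the work tapes, and the positions of the input and work heads. It does not include the output. On an input of length \( L \), the number of configurations with at most \( s \) bits of working memory is at most
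\begin{equation}
\label{eq:configs}
(L + 2) \, 2^s (s + 2)^{O(1)}.
\end{equation}

Fix an input on which the machine rolls a fair \( n \)-sided die. Form a directed graph whose vertices are the reachable configurations in which the machine is about to flip, together with a sink for halting. Each such configuration has two outgoing edges, one for each value of the flip, labeled by what is written before the next flip or the halt. Leaves of the DDG correspond to walks from the first such configuration, called the start, to the sink. Let \( S \) be the number of vertices other than the sink.

Every vertex can reach the sink, since the machine halts with probability 1. Nothing is written along a cycle, since there are only finitely many possible outputs. Here a \emph{cycle} is a closed walk with no repeated vertex, and two cycles are different if their edge sets differ. The first half of the next proof is a standard ambiguity argument for finite automata (compare~\cite{ws}).

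\begin{lemma}
\label{lem:states}
Let \( P > 1 \) be an odd prime power dividing \( n \). If \( S < \tau(P) \), then the excess is at least \( 2^{-S^2 - 3S} \).
\end{lemma}

\begin{proof}
Suppose first that some walk visits a vertex \( v_1 \) of a cycle \( Z_1 \) and then a vertex \( v_2 \) of a different cycle \( Z_2 \), where \( v_1 = v_2 \) is allowed. Choose walks \( \alpha, \beta, \gamma \), each of length at most \( S \), from the start to \( v_1 \), from \( v_1 \) to \( v_2 \), and from \( v_2 \) to the sink. The walks
\[
\alpha \, Z_1^{|Z_2|} \, \beta \, \gamma \qquad \text{and} \qquad \alpha \, \beta \, Z_2^{|Z_1|} \, \gamma
\]
have the same output \( y \) and the same length \( j \leq S^2 + 3S \). They are distinct because they use different multisets of edges. So \( y \) has two leaves on level \( j \), and
\[
2^{j-1} \prob(Y = y, N \leq j - 1) + 1 \leq 2^{j-1}/n.
\]
The left side is an integer, so~\eqref{eq:ky} holds at level \( j - 1 \) with a gap of at least \( 2^{-(j-1)} \). An optimal sampler has equality everywhere in~\eqref{eq:ky}, and \( \mean[N] = \sum_{h \geq 0} \prob(N > h) \). Hence the excess is at least \( 2^{-(j-1)} \), as required.

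Suppose instead that no walk meets two different cycles. Consider a walk from the start to the sink that meets a cycle \( Z \). Each edge between its first and last visits to \( Z \) lies on a closed walk, hence on a cycle, hence on \( Z \). No vertex off \( Z \) is repeated. So the walk arises in exactly one way from a path with no repeated vertex by inserting full turns around \( Z \), and these turns do not change the output.

Group the walks with a given output by this path. A path of length \( h \) contributes probability \( 2^{-h} \) if it meets no cycle, and \( 2^{-h} \, 2^m / (2^m - 1) \) if it meets a cycle of length \( m \leq S \). So \( 1/n \) is a finite sum of such terms, and \( n \) divides a power of two times \( \operatorname{lcm}\{2^m - 1 : 1 \leq m \leq S\} \). Since \( P \) is an odd prime power, it divides one of the numbers \( 2^m - 1 \). This gives \( \tau(P) \leq S \), a contradiction.
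\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) An optimal sampler has excess 0. By Lemma~\ref{lem:states} and~\eqref{eq:order}, \( S > 2^{k-3} \). Now apply~\eqref{eq:configs} with \( L = k \).

(b) By (a), some run uses more than \( s \) bits. Take a shortest string of flips that causes this. The configurations in which these flips are made use at most \( s \) bits. They are distinct, since otherwise the flips between two equal configurations could be deleted. By~\eqref{eq:configs} and \( k \leq 2^s \), the string has length at most \( 2^{Cs} \) for a suitable \( C \). Its probability is therefore at least \( 2^{-2^{Cs}} \).

(c) By Lemma~\ref{lem:states}, either \( S > 2^{k-3} \geq r/8 \) or \( S^2 + 3S \geq r \). In both cases \( S \geq \sqrt{r}/8 \). The input has length \( O(k) = O(r^{1/3}) \), so~\eqref{eq:configs} gives \( W^* \geq \frac{1}{6} \log r - O(\log\log r) \).
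\end{proof}

Worst-case memory of order \( \log n \) is not special to powers of three.

\begin{theorem}
\label{thm:most}
For any machine that rolls fair dice optimally,
\[
W^* \geq \log \tau(n) - o(\log n)
\]
as \( n \to \infty \) through the integers that are not powers of two. Consequently \( W^* \geq (1/2 - o(1)) \log n \) for \( n \) in a set of density 1.
\end{theorem}

The proof uses an estimate of Bourgain.

\begin{fact}[\cite{bourgain}]
\label{fact:bourgain}
For each \( \eta > 0 \) there are \( \kappa, K > 0 \) such that for every \( q \geq 2 \), every subgroup \( H \) of \( (\mathbb{Z}/q\mathbb{Z})^\times \) with \( |H| \geq q^\eta \), and every \( \xi \) coprime to \( q \),
\[
\Bigl| \frac{1}{|H|} \sum_{x \in H} \exp(2\pi \mathrm{i} \xi x / q) \Bigr| \leq K q^{-\kappa}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
We may assume that \( S \) is finite. The graph has a cycle, since otherwise \( 1/n \) would be dyadic. Let its length be \( m \leq S \). Write \( n = 2^e n' \) with \( n' \) odd. Going around the cycle gives leaves on all the levels \( j, j + m, j + 2m, \ldots \) for some \( j > e \).

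By Fact~\ref{fact:ky}, a leaf on level \( h \) requires \( \delta_h(1/n) = 1 \), that is, \( \{2^{h-1}/n\} \geq 1/2 \). Let \( \xi = 2^{j-1-e} \), and let \( H \) be the group generated by \( 2^m \) modulo \( n' \). Then \( \{\xi x/n'\} \geq 1/2 \) for all \( x \in H \).

For \( \theta \in [1/2, 1] \) we have \( \sin 2\pi\theta + \sin^2 2\pi\theta \leq 0 \), or equivalently
\[
\tfrac12 \leq \tfrac12 \cos 4\pi\theta - \sin 2\pi\theta.
\]
Average this over \( \theta = \{\xi x / n'\} \), \( x \in H \). It follows that the average in Fact~\ref{fact:bourgain}, with \( q = n' \), has absolute value at least \( 1/3 \) for one of the units \( \xi \) and \( 2\xi \). So for any \( \eta > 0 \), either \( |H| < n^\eta \) or \( n' \) is bounded in terms of \( \eta \). In both cases \( |H| = O_\eta(n^\eta) \).

On the other hand \( |H| \geq \tau(n)/m \geq \tau(n)/S \). Hence \( \log S \geq \log \tau(n) - \eta \log n - O_\eta(1) \). Since \( \eta \) is arbitrary, \eqref{eq:configs} gives the first claim. The second follows because \( \tau(n) \geq n^{1/2} \) on a set of density 1, by Kurlberg and Pomerance~\cite[Theorem 1]{kp}.
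\end{proof}

\section{Extending to loaded dice and repeated rolls}
\label{sec:loaded}

Describe a loaded die by pairs of positive integers \( (n_1, a_1), \ldots, (n_G, a_G) \), written in binary with total length \( L \geq 2 \). Its faces are the pairs \( (h, x) \) with \( 0 \leq x < n_h \). Each face in group \( h \) has probability \( a_h / A \), where \( A = \sum_h n_h a_h \). A fair die has \( G = 1 \). Any finite rational distribution is obtained by taking every \( n_h = 1 \).

Knuth and Yao showed that a sequence of rolls can be generated so that every initial segment is optimal. The implementation in~\cite{recycling} has an expected space bound that is linear in the number \( M \) of rolls. Draper, Harris and Saad~\cite{real} use \( O(\log M) \) persistent space at the cost of \( O(\log M) \) extra flips in total, in a much more general setting that allows changing distributions with real probabilities. Lower bounds on the space carried between rolls are given in~\cite{spaceentropy}. For a fixed rational die, logarithmic expected space is possible with no extra flips.

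\begin{theorem}
\label{thm:loaded}
There is a machine that, given a loaded die as above, writes an endless sequence of independent rolls. For every \( M \geq 1 \), stopping it after roll \( M \) gives an optimal sampler for the joint distribution of \( M \) rolls. Its expected working memory up to that time is \( O(\min(G, M) \log(LM)) \).
\end{theorem}

Split each group \( h \) into blocks using the binary digits of \( n_h \). There are at most \( L \) blocks in all. Suppose that the rolls so far form a word \( w \) of probability \( p \). A block \( \beta \) of \( 2^g \) faces in group \( h \) is given the mass \( y_\beta = 2^g p \, a_h / A \), so that \( \sum_\beta y_\beta = p \). For \( j \geq -1 \) define
\[
u_j = \lfloor 2^j p \rfloor - \sum_\beta \lfloor 2^j y_\beta \rfloor
    = \sum_\beta \{2^j y_\beta\} - \{2^j p\}.
\]
This is an integer with \( 0 \leq u_j < L \). It satisfies \( u_{-1} = 0 \) and
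\begin{equation}
\label{eq:u}
u_j = 2u_{j-1} + \delta_j(p) - \sum_\beta \delta_j(y_\beta).
\end{equation}
The next roll is made by the refinement step of~\cite{ky}, applied to the blocks. The variable \( j \) counts all flips made so far. Initially \( j = 0 \) and \( p = 1 \).

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \textsf{next\_roll}} \\
\midrule
1) & \( X \leftarrow 2u_{j-1} \) \\
2) & repeat \\
3) & \hspace*{1em} for each block \( \beta \) with \( \delta_j(y_\beta) = 1 \), in a fixed order \\
4) & \hspace*{2em} if \( X = 0 \), choose \( \beta \) and go to line 7 \\
5) & \hspace*{2em} \( X \leftarrow X - 1 \) \\
6) & \hspace*{1em} flip a coin \( B \), set \( X \leftarrow 2X + B \) and \( j \leftarrow j + 1 \) \\
7) & write the group \( h \) of \( \beta \), the prefix of \( \beta \), and \( g = \log |\beta| \) flips \\
8) & \( j \leftarrow j + g \), \( p \leftarrow p \, a_h / A \) \\
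\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:loaded}]
We show by induction on the length of \( w \) that exactly \( \delta_j(p) \) strings of flips produce \( w \) using exactly \( j \) flips, where \( p \) is the product of the probabilities of the faces in \( w \). This holds for the empty word.

Assume it for \( w \), and consider the next roll on the runs that produce \( w \). We claim that the strings of \( j \) flips that reach the scan in line 3 give \( X \) each of the values
\[
0, \ldots, 2u_{j-1} + \delta_j(p) - 1
\]
once, and that those which finish the scan without choosing a block give it each of the values \( 0, \ldots, u_j - 1 \) once. Use induction on \( j \). Strings that arrive from line 6 supply the values below \( 2u_{j-1} \). If \( \delta_j(p) = 1 \), one more string arrives from line 1 and supplies the value \( 2u_{j-1} \). By~\eqref{eq:u} and \( u_j \geq 0 \), the scan assigns exactly one string to each block with \( \delta_j(y_\beta) = 1 \), and leaves the values \( 0, \ldots, u_j - 1 \). This proves the claim.

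Now fix a face in a block \( \beta \) of size \( 2^g \) in group \( h \), and put \( p' = p \, a_h / A \). The number of strings that produce \( w \) followed by this face using exactly \( j + g \) flips is
\[
\delta_j(y_\beta) = \delta_j(2^g p') = \delta_{j+g}(p').
\]
No string does so with fewer than \( g \) flips, and the corresponding digits of \( p' \) vanish because \( p' \leq 2^{-g} \). This completes the induction. Summing over the number of flips shows that each word has the right probability, and Fact~\ref{fact:ky} gives optimality.

To bound the memory, do not store \( p \). Store instead the groups that have occurred and the number of times each has occurred. Through roll \( M \) this takes \( O(\min(G, M) \log(LM)) \) bits. Each of \( \delta_j(p) \) and \( \delta_j(y_\beta) \) is the last bit of the integer quotient of two products. The factors are a power of two and copies of \( A \) and the \( a_h \), with total length \( O(LM + j) \). By Fact~\ref{fact:division}, such a digit can be computed from the input and the stored counts with \( O(\log(LM + j)) \) further bits. The same bound covers \( X \), \( j \), the pointers into the input, and the computation of \( u_{j-1} \) from~\eqref{eq:u}.

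If \( N_M \) flips are used for \( M \) rolls, the working memory is therefore
\[
O\bigl( \min(G, M) \log(LM) + \log(LM + N_M) \bigr).
\]
The die has at most \( 2^L \) faces, so \( \mean[N_M] < LM + 2 \) by Fact~\ref{fact:ky}. Jensen's inequality finishes the proof.
\end{proof}

\section{Conclusion}

With read-only input and write-only output, a fair die can be rolled with the Knuth--Yao optimal number of flips using a constant amount of working memory on average. Memory linear in the input is needed only on rare runs, and over the \( k \)-digit inputs the best possible worst case is \( k \pm O(\log k) \) bits. One gap remains in the distribution of \( W \). For \( s \) much smaller than \( \log k \), the bound on \( \prob(W > s) \) proved here is only exponential in \( s \). We do not know whether a doubly exponential bound can hold uniformly in \( n \).

\end{document}
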